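# Strongly Monotone Games With Proximally Smooth Coupling Constraints: A Sharp Existence Threshold and Global Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study games whose pseudogradient $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on the whole space, with $0<\mu<\ell$, and whose shared feasible set is closed and $r$-proximally smooth, possibly unbounded or disconnected. Contrary to a published claim, such a game may have no variational local generalized Nash equilibrium (vLGNE). First, we prove that it has one, which is also a generalized Nash equilibrium in the global sense, as soon as $\|F(x)\|\le r(\ell-\sqrt{\ell^2-\mu^2})$ at a single feasible point. This constant is optimal. Second, under the same condition, an iteration with one projection per step converges to such an equilibrium from every initial point. The convergence is linear whenever some vLGNE $x^*$ satisfies $\|F(x^*)\|<\mu r$. Third, this last threshold is exact too: if only a vLGNE with $\|F(x^*)\|=\mu r$ is promised, finding an approximate vLGNE can require a number of evaluations of $F$ that is exponential in the dimension. The lower bound also holds for merely monotone games, where $\mu=0$.**

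***Index Terms*—Generalized Nash equilibrium (GNE), nonconvex coupling constraints, oracle complexity, proximally smooth sets, variational inequalities (VIs).**

## I. Introduction

Selfish agents that share a network or a physical space restrict one another's feasible decisions, and the natural solution concept for their interaction is the *generalized Nash equilibrium* (GNE). When the shared feasible set is closed and convex and the pseudogradient is strongly monotone and Lipschitz, a distinguished GNE solves a *variational inequality* (VI), and projection methods find it from any initial point [2], [3]. Power flow equations and separation requirements, however, define nonconvex sets. Both existence and convergence are then in question.

Several approaches to nonconvex games are available. Pang and Scutari [4] study solutions of the agents' joint first-order conditions. Shikhman [5] analyzes local uniqueness of normalized equilibria, and Harwood and Papageorgiou [6] compute them, when they exist, by global optimization. Existence can be obtained from the topology of the feasible set, for instance from a nonzero Euler characteristic [8]. In this spirit, Jordan and Kamgarpour [7] prove existence under playerwise concave constraints and a constraint qualification, and they give an algorithm for potential games.

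The closest results concern *proximally smooth* sets, for which the projection is unique within some distance $r$. Bounkhel et al. [9] analyze projection methods for strongly monotone VIs on these sets. Balashov [10] treats strongly convex minimization for large $r$, and Wadippuli et al. [11] treat continuous-time dynamics. The common mechanism is that strong monotonicity, with constant $\mu$, offsets the curvature of the set as long as $\|F\|$ stays below $\mu r$. To work from every feasible initial point, the standard contraction argument needs this bound on the whole set, whose diameter is then less than $2r$ (Section V-C).

Scarabaggio et al. [1] introduced the *variational local GNE* (vLGNE) and stated two theorems on existence and global convergence for compact proximally smooth sets. The first [1, Th. 3] assumes $\mu\ge\ell$, where $\ell$ is the Lipschitz constant of $F$. This forces $F(x)=\mu(x-z)$ for some $z$, so that an equilibrium is obtained by projecting $z$. The second [1, Th. 4] is stated for all monotone Lipschitz pseudogradients, but it is false: Example 1 below meets its hypotheses and has no vLGNE. For $\ell>\mu$, an additional hypothesis is therefore unavoidable.

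In this article, we give such a hypothesis with optimal constants. Let $F$ be $\mu$-strongly monotone and $\ell$-Lipschitz on the whole space, with any $\ell>\mu>0$, and let the feasible set be closed and $r$-proximally smooth. Put $\omega=\sqrt{\ell^2-\mu^2}$.

1) A vLGNE exists if $\|F\|\le r(\ell-\omega)$ at *one* feasible point, and no larger constant suffices. The equilibrium obtained resists all feasible unilateral deviations, not only local ones (Theorem 1, Corollary 1, and Proposition 2).
2) Under this condition, an explicit iteration converges to such an equilibrium from every initial point. If some vLGNE has $\alpha:=\mu-\|F(x^*)\|/r>0$, it reaches relative accuracy $\delta$ in $O((1+\omega/\alpha)\log(1/\delta))$ steps (Theorem 2).
3) For $\alpha=0$, every algorithm needs exponentially many evaluations of $F$ in the worst case (Theorem 3). For $0<\alpha\le\omega$, our bound is optimal up to a constant among linear-span methods in high dimension (Theorem 4).

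The proofs replace the constraint by a monotone operator defined on the whole space, and then determine when this relaxation is exact. Several ingredients are borrowed. Hypomonotonicity of the truncated normal cone is classical [12]. Our relaxation applies the minimax concave penalty [13] to the distance function, and its resolvent is firm thresholding [14] along a normal ray. Spending strong convexity to absorb such a penalty is familiar from sparse estimation [15]. The iteration is Tseng's splitting [16] applied to the relaxation, and the lower bounds adapt the hidden-direction and tridiagonal constructions of [17], [18]. To our knowledge, the existence threshold, the global convergence guarantee, and the transition at $\alpha=0$ are new.

Section II states the problem, and Section III discusses the equilibrium concept. Existence is treated in Section IV and computation in Section V. Section VI works out an example, and Section VII concludes. Appendix A collects the known facts that we use, and Appendix B contains the proofs.

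*Basic notation:* $\|\cdot\|$ is the Euclidean norm, $\mathrm{Id}$ is the identity, and $t_+:=\max\{t,0\}$. For a closed set $\mathcal X$, we write $d(x):=\mathrm{dist}(x,\mathcal X)$, and $\mathrm{proj}_{\mathcal X}(x)$ is the set of nearest points, identified with its element when it is a singleton. The normal cone $N_{\mathcal X}(x)$ is the polar of the tangent cone at $x\in\mathcal X$. A mapping $F$ is $\mu$-strongly monotone if $(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\mu=0$.

## II. Generalized Nash Equilibrium Problems

Each agent $i\in\mathcal N:=\{1,\dots,N\}$ chooses $x_i\in\mathbb R^{n_i}$. The collective strategy $x=(x_i,x_{-i})\in\mathbb R^n$ must belong to a set $\mathcal X$, which includes any local constraints. The game is

$$\forall i\in\mathcal N:\qquad \min_{x_i}\ f_i(x_i,x_{-i})\quad\text{s.t.}\quad (x_i,x_{-i})\in\mathcal X. \tag{1}$$

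Each $f_i$ is continuously differentiable in $x_i$, and the pseudogradient is

$$F(x):=\big(\nabla_{x_i}f_i(x_i,x_{-i})\big)_{i\in\mathcal N}. \tag{2}$$

*Definition 1 (GNE):* A point $x^*\in\mathcal X$ is a GNE if $f_i(x^*)\le f_i(y_i,x^*_{-i})$ for every $i$ and every $y_i$ with $(y_i,x^*_{-i})\in\mathcal X$. ■

*Assumption 1:* $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathbb R^n$, with $0<\mu<\ell$. ■

*Assumption 2:* $\mathcal X$ is nonempty, closed, and $r$-proximally smooth for some $r\in(0,\infty)$. That is, every $x$ with $d(x)<r$ has a unique nearest point in $\mathcal X$ [19], [20]. ■

Throughout, we write

$$\omega:=\sqrt{\ell^2-\mu^2},\qquad \psi(t):=\sqrt{t^2+\omega^2}.$$

*Remark 1:* The excluded case $\ell=\mu$ is elementary. By fact (A3) in Appendix A, $F-\mu\,\mathrm{Id}$ is then constant, so $F(x)=\mu(x-z)$ for some $z$. Every point of $\mathrm{proj}_{\mathcal X}(z)$ is an equilibrium in the sense of Definition 2 below. ■

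## III. Variational Local Equilibria: Definition and Characterization

For sets described by smooth constraints under a constraint qualification, the vLGNEs of [1] are the points at which the agents' first-order conditions hold with common multipliers. We adopt the equivalent geometric form [1, Cor. 1], which needs no description of $\mathcal X$.

*Definition 2 (vLGNE and margin):* A point $x^*\in\mathcal X$ is a vLGNE if

$$-F(x^*)\in N_{\mathcal X}(x^*). \tag{3}$$

Its *margin* is

$$\alpha(x^*):=\mu-\|F(x^*)\|/r. \tag{4}$$

■

The margin is the strong monotonicity left after accounting for the curvature of the constraint. The following consequences of hypomonotonicity explain its role.

*Proposition 1:* Let Assumptions 1 and 2 hold, and let $x^*$ be a vLGNE with margin $\alpha$.

1) If $(y_i,x^*_{-i})\in\mathcal X$, then $f_i(y_i,x^*_{-i})\ge f_i(x^*)+\frac\alpha2\|y_i-x_i^*\|^2$. Hence $x^*$ is a GNE if $\alpha\ge0$.
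2) Every other vLGNE has margin at most $-\alpha$. Hence, if $\alpha>0$, then $x^*$ is the only vLGNE with nonnegative margin. ■

The standing assumptions alone do not give existence.

*Example 1:* Let $n$ be even, and let $J$ be block diagonal with blocks $\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. Fix $\mu\ge0$, $\omega>0$, $R\ge r$, and $b\in\mathbb R^n$. Consider $n$ scalar agents with costs $f_i(x)=\frac\mu2x_i^2+\omega x_i(Jx)_i-b_ix_i$, constrained to a spherical shell:

$$F(x)=\mu x+\omega Jx-b,\qquad \mathcal X=\{x: r\le\|x\|\le R\}. \tag{5}$$

The set is $r$-proximally smooth, and $F$ has constants $\mu$ and $\ell=\sqrt{\mu^2+\omega^2}$. At each $x\in\mathcal X$, the directions $\pm Jx$ are tangent, and

$$(Jx)^\top F(x)=\omega\|x\|^2-(Jx)^\top b\ge\|x\|\,(\omega r-\|b\|). \tag{6}$$

Thus there is no vLGNE when $\|b\|<\omega r$.

For $R>r$, the set is compact and its two constraints satisfy the Mangasarian–Fromovitz qualification, so the example contradicts [1, Th. 4]. For $n\ge4$ it is simply connected, so the example also contradicts [1, Prop. 1]. ■

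## IV. Existence and Uniqueness

We first construct a relaxed problem that is always solvable. Define a set-valued mapping on $\mathbb R^n$ by

$$C(x):=\begin{cases}\{x+u: u\in N_{\mathcal X}(x),\ \|u\|\le r\}, & x\in\mathcal X,\\[2pt] \big\{p+\frac{r}{d(x)}(x-p)\big\},\quad p=\mathrm{proj}_{\mathcal X}(x), & 0<d(x)<r,\\[2pt] \{x\}, & d(x)\ge r.\end{cases} \tag{7}$$

For $\lambda\in(0,1)$ and $p\in\mathrm{proj}_{\mathcal X}(z)$, define the *thresholded projection*

$$Q_\lambda(z):=\begin{cases}p, & d(z)\le\lambda r,\\[2pt] p+\dfrac{d(z)-\lambda r}{(1-\lambda)\,d(z)}\,(z-p), & \lambda r<d(z)<r,\\[6pt] z, & d(z)\ge r.\end{cases} \tag{8}$$

This formula uses the nearest point only where it is unique.

*Lemma 1:* Let Assumption 2 hold, and let $c\in C(x)$.

1) If $x\notin\mathcal X$, then $d(c)\ge r$ and $\|x-c\|=(r-d(x))_+<r$.
2) $(c-c')^\top(x-x')\ge0$ for all $x'\in\mathbb R^n$ and $c'\in C(x')$.
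3) $(c-w)^\top(x-w)\ge\frac12\|x-w\|^2$ for all $w\in\mathcal X$.
4) $y=Q_\lambda(z)$ if and only if $z\in(1-\lambda)y+\lambda C(y)$. Moreover, $Q_\lambda$ is $(1-\lambda)^{-1}$-Lipschitz and $\|Q_\lambda(z)-z\|\le\lambda r$. ■

For $a\in(0,\mu]$, the solution set of the relaxed problem is

$$\mathcal S_a:=\{x\in\mathbb R^n: F(x)=a(x-c)\text{ for some }c\in C(x)\}. \tag{9}$$

*Lemma 2:* Let Assumptions 1 and 2 hold, and let $a\in(0,\mu]$.

1) $\mathcal S_a\cap\mathcal X$ is the set of vLGNEs with margin at least $\mu-a$.
2) For $0<\gamma<1/a$, $\mathcal S_a$ is the fixed-point set of $Q_{\gamma a}\circ(\mathrm{Id}-\gamma F)$.
3) $\mathcal S_a\neq\varnothing$. ■

It remains to exclude infeasible points of $\mathcal S_a$. By Lemma 1, such a point lies in an open ball of radius $r$ that misses $\mathcal X$. The next inequality converts this information into a lower bound on the residual at every feasible point.

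*Lemma 3:* Let $0<a\le m<L$, $\varphi:=\sqrt{L^2-2am+a^2}$, and $\kappa:=L-\varphi$. Let $f,p,q\in\mathbb R^n$, and suppose that $e:=f-ap$ and $w:=q-p$ satisfy $e^\top w\ge m\|w\|^2$ and $\|e\|\le L\|w\|$. Then $\kappa>0$ and

$$\|f\|^2\ge\kappa\big(L\|q\|^2-\varphi\|p\|^2\big). \tag{10}$$

■

Like Kantorovich's condition for Newton's method, the resulting test involves data at one point only.

*Theorem 1 (Existence):* Let Assumptions 1 and 2 hold. Let $\hat x\in\mathcal X$ and $\hat u\in N_{\mathcal X}(\hat x)$, and put

$$\hat\alpha:=\mu-\|\hat u\|/r,\qquad \varepsilon:=\|F(\hat x)+\hat u\|/r.$$

Suppose that

$$\hat\alpha>0\qquad\text{and}\qquad \varepsilon\le\psi(\hat\alpha)-\omega. \tag{11}$$

Then $\mathcal S_\mu\subseteq\mathcal X$, and the game has a vLGNE with margin at least

$$\alpha_*:=\sqrt{(\psi(\hat\alpha)-\varepsilon)^2-\omega^2}. \tag{12}$$

This vLGNE is a GNE. If the second inequality in (11) is strict, then $\alpha_*>0$ and it is the only vLGNE with nonnegative margin. ■

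The choice $\hat u=0$ gives $\psi(\hat\alpha)=\ell$, and hence the following statement.

*Corollary 1:* Under Assumptions 1 and 2, the conclusions of Theorem 1 hold if some $\hat x\in\mathcal X$ satisfies

$$\|F(\hat x)\|\le r\Big(\ell-\sqrt{\ell^2-\mu^2}\Big). \tag{13}$$

In particular, $\|F(\hat x)\|\le\mu^2r/(2\ell)$ guarantees a vLGNE with positive margin. ■

The threshold and the margin estimate are both optimal.

*Proposition 2 (Sharpness):* Let $0<\mu<\ell$, $r>0$, $\hat\alpha\in(0,\mu]$, and $\varepsilon\in[0,\psi(\hat\alpha)]$. There is a two-agent quadratic game satisfying Assumptions 1 and 2, with a pair $(\hat x,\hat u)$ realizing these values, such that:

1) if (11) fails, the game has no vLGNE;
2) if (11) holds, no vLGNE has margin larger than $\alpha_*$. ■

The relaxation also covers the regime of uniformly small pseudogradients, and it needs the bound only on the boundary.

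*Proposition 3:* Let Assumptions 1 and 2 hold. If $\|F(x)\|<\mu r$ at every boundary point of $\mathcal X$, then the game has a vLGNE with positive margin. ■

*Remark 2:* A vLGNE $x^*$ with positive margin satisfies (11) strictly with $(\hat x,\hat u)=(x^*,-F(x^*))$. So such an equilibrium exists if and only if some pair satisfies (11) strictly. ■

## V. Equilibrium Computation

### A. Global Convergence Under Strongly Monotone Pseudogradient Mappings

Fix $\gamma\in(0,1/(\mu+\omega))$ and put $\eta:=\gamma/(1-\gamma\mu)$, so that $\eta\omega<1$. From any $x^0\in\mathbb R^n$, iterate

$$\begin{cases}z^k=x^k-\gamma F(x^k),\qquad p^k\in\mathrm{proj}_{\mathcal X}(z^k),\\ y^k=Q_{\gamma\mu}(z^k),\\ x^{k+1}=y^k-\eta\big(F(y^k)-F(x^k)-\mu(y^k-x^k)\big).\end{cases} \tag{14}$$

Since (8) gives $y^k$ from $p^k$, each step costs one projection and two evaluations of $F$. The points $x^k$ and $y^k$ may be infeasible, whereas $p^k$ is always feasible. The step size does not depend on $r$ or on a bound for $\|F\|$.

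*Theorem 2 (Convergence):* Let Assumptions 1 and 2 hold, let $\gamma\in(0,1/(\mu+\omega))$, and let $x^0\in\mathbb R^n$.

1) The sequence $(x^k)$ converges to a point $\bar x\in\mathcal S_\mu$.
2) If some pair $(\hat x,\hat u)$ satisfies (11), in particular if (13) holds at some feasible point, then $\bar x$ is a vLGNE and a GNE, and $p^k\to\bar x$.
3) If the game has a vLGNE $x^*$ with margin $\alpha>0$, then

$$\|x^k-x^*\|\le\theta^k\|x^0-x^*\|,\qquad \|p^k-x^*\|\le3\theta^k\|x^0-x^*\|, \tag{15}$$

where

$$\theta^2=1-\Big(\frac1{1-\eta^2\omega^2}+\frac1{\eta\alpha}\Big)^{-1}.$$

For $\gamma=1/(\mu+2\omega)$, this gives $\theta^2=1-3\alpha/(4\alpha+6\omega)$. ■

The iteration uses $\mu$, $\ell$, and $r$, but neither $(\hat x,\hat u)$ nor $\alpha$. By statement 3, an infeasible limit certifies that no vLGNE has positive margin.

### B. Lower Bounds Under Monotone and Strongly Monotone Pseudogradient Mappings

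The rate in (15) is independent of the dimension for every positive margin. At margin zero, no dimension-free guarantee is possible. The next result allows $\mu=0$, with the margin still defined by (4).

*Theorem 3 (Margin zero):* Let $0\le\mu<\ell$, let $n$ be even, and let $\mathcal X=\{x\in\mathbb R^n:\|x\|=r\}$. Consider a randomized algorithm that knows $\mathcal X$, accesses the costs only through at most $K$ adaptive evaluations of $F$ in $\mathbb R^n$, and returns $x\in\mathcal X$. Suppose that

$$\mathrm{dist}\big(-F(x),N_{\mathcal X}(x)\big)\le(\ell-\mu)r/6$$

with probability at least $1/2$, for every game that has a $\mu$-strongly monotone, $\ell$-Lipschitz pseudogradient and a vLGNE with margin zero. Then

$$K\ge\tfrac12e^{n/8}-1.$$

■

For positive margins, call $(w^j)$ a *linear-span sequence* if $w^0=0$ and

$$w^{j+1}\in\mathrm{span}\{w^0,\dots,w^j,F(w^0),\dots,F(w^j)\}.$$

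On a sphere centered at the origin, $Q_\lambda$ and the projection of a nonzero point only rescale their argument. Hence the sequence $x^0,y^0,x^1,y^1,\dots$ of (14), started at zero, is of this type.

*Theorem 4 (Positive margin):* Let $0<\alpha\le\mu<\ell$, $r>0$, and $K\in\mathbb N$. For all sufficiently large even $n$, there is a quadratic game on $\{x\in\mathbb R^n:\|x\|=r\}$ that satisfies Assumption 1, has a vLGNE with margin $\alpha$, and is such that

$$\|w^K-x^*\|\ge\frac r2\,e^{-K\alpha/\omega}$$

for every linear-span sequence and every vLGNE $x^*$. ■

Relative accuracy $\delta$ thus requires $(\omega/\alpha)\log(1/(2\delta))$ evaluations in this class. When $\alpha\le\omega$, this matches Theorem 2 up to a constant.

### C. Discussion on the Convergence Properties

Consider the projected pseudogradient method $x^{k+1}=\mathrm{proj}_{\mathcal X}(x^k-\gamma F(x^k))$. The standard proof that it is a contraction on $\mathcal X$ requires, for some $r'<r$,

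$$\gamma\sup_{\mathcal X}\|F\|\le r',\qquad \frac r{r-r'}\sqrt{1-2\gamma\mu+\gamma^2\ell^2}<1.$$

The square root is at least $1-\gamma\mu$. These conditions therefore imply $r'<\gamma\mu r$, and so $\sup_{\mathcal X}\|F\|<\mu r$. Strong monotonicity then gives $\mathrm{diam}\,\mathcal X<2r$. Under Assumptions 1 and 2, Proposition 3 and Theorem 2 cover all these cases, while condition (13) restricts neither the diameter nor the topology of $\mathcal X$.

*Remark 3:* Theorem 2 has no analog for the projected pseudogradient method with small steps. In $\mathbb R^2$, take $\mathcal X=\{0\}\cup\{x:\|x\|=2r\}$ and $F(x)=\mu x+\omega Jx$. Condition (13) holds at the origin, which is the only vLGNE. Yet, with $\gamma<1/(2\ell)$, that method never leaves the circle if it starts there. ■

*Remark 4:* For merely monotone games, no positive threshold can replace (13). In Example 1 with $\mu=0$ and $\|b\|<\ell r$, there is no vLGNE, although $\min_{\mathcal X}\|F\|=\ell r-\|b\|$ can be arbitrarily small. By Theorem 3, even the promise of a feasible zero of $F$ does not make the problem tractable. ■

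## VI. Application: A Game With an Excluded Region

We add an antagonistic interaction of strength $\omega>0$ to [1, Example 2]. Let $o=(1/4,1/4)$ and

$$f_1=x_1^2-\omega x_1x_2,\qquad f_2=x_2^2+\omega x_1x_2,\qquad \mathcal X=\{x\in[-2,2]^2:\|x-o\|\ge1\}.$$

Here $F(x)=2x+\omega Jx$, $\mu=2$, $\ell=\sqrt{4+\omega^2}$, and $r=1$. The set has Euler characteristic zero, some of its one-agent sections are nonconvex, and its diameter exceeds $2r$. The topological and contraction arguments discussed above therefore do not apply.

The feasible point nearest to the origin has norm $1-1/\sqrt8$, and $\|F(x)\|=\ell\|x\|$. At that point, (13) reads $\omega\le\ell/\sqrt8$, that is,

$$\omega\le2/\sqrt7.$$

In this range, there is a vLGNE with margin at least $\sqrt{(4-7\omega^2)/8}$, and (14) converges to a GNE from every initial point. For $\omega=1/2$ and $\gamma=1/3$, Theorem 2 gives $\theta^2<0.7$.

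The test is exact for this family. Let $\omega>2/\sqrt7$. At a point $x=o+w$ with $\|w\|=1$,

$$(Jw)^\top F(x)=\omega+(Jw)^\top F(o)\ge\omega-\ell/\sqrt8>0,$$

so (3) fails. At any other feasible point, every normal vector $u$ is normal to the box and satisfies $u^\top x\ge0$, whereas $-F(x)^\top x=-2\|x\|^2<0$. Hence the game has no vLGNE.

## VII. Conclusion

For strongly monotone Lipschitz games on proximally smooth sets, we have identified two exact thresholds. A single feasible point with $\|F\|\le r(\ell-\sqrt{\ell^2-\mu^2})$ guarantees existence and global convergence. An equilibrium with $\|F\|<\mu r$ can be computed at a linear rate, whereas equality already permits exponential query complexity.

The sharpness statements concern variational equilibria, and other GNEs may exist beyond the first threshold. Our method is centralized and uses exact projections. Inexact and distributed versions remain to be studied.

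## Appendix A: Basic Facts

**(A1)** If $\mathcal X$ is closed and $p\in\mathrm{proj}_{\mathcal X}(z)$, then $z-p\in N_{\mathcal X}(p)$, and $p$ is a nearest point to every point of the segment $[p,z]$ [21, Ex. 6.16].

**(A2)** Under Assumption 2, for $x,y\in\mathcal X$ and $u\in N_{\mathcal X}(x)$,

$$u^\top(y-x)\le\frac{\|u\|}{2r}\|y-x\|^2; \tag{16}$$

see [19, Ths. 4.8 and 4.18] or [12, Th. 4.1]. Expanding $\|x+u-y\|^2$ then gives

$$d(x+u)=\|u\|\qquad\text{if }u\in N_{\mathcal X}(x),\ \|u\|\le r. \tag{17}$$

**(A3)** If $F$ is $\mu$-strongly monotone and $\ell$-Lipschitz and $0\le a\le\mu$, then $F-a\,\mathrm{Id}$ is $(\mu-a)$-strongly monotone and $\psi(\mu-a)$-Lipschitz. Indeed,

$$\|F(x)-F(y)-a(x-y)\|^2\le(\ell^2-2a\mu+a^2)\|x-y\|^2.$$

**(A4)** A mapping $H$ is *firmly nonexpansive* if $(H(x)-H(y))^\top(x-y)\ge\|H(x)-H(y)\|^2$ for all $x,y$ in its domain. Equivalently, $2H-\mathrm{Id}$ is $1$-Lipschitz. By Kirszbraun's theorem [22], such a mapping extends from any subset of $\mathbb R^n$ to a firmly nonexpansive mapping on $\mathbb R^n$.

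**(A5)** If $v$ is uniform on the unit sphere of $\mathbb R^n$ and $\|w\|=1$, then $\Pr(v^\top w\ge1/2)\le e^{-n/8}$ [23, Lemma 2.2].

## Appendix B: Proofs

*Proof of Proposition 1:* By (16), for every $y\in\mathcal X$,

$$F(x^*)^\top(y-x^*)\ge-\tfrac12(\mu-\alpha)\|y-x^*\|^2.$$

Assumption 1 makes $f_i(\cdot,x_{-i}^*)$ $\mu$-strongly convex. For $y=(y_i,x^*_{-i})$, we thus have

$$f_i(y)-f_i(x^*)\ge F(x^*)^\top(y-x^*)+\tfrac\mu2\|y-x^*\|^2,$$

and statement 1 follows.

Let $y\ne x^*$ be a vLGNE with margin $\alpha'$. Adding the first inequality to its counterpart at $y$ gives

$$\mu\|y-x^*\|^2\le(F(y)-F(x^*))^\top(y-x^*)\le\tfrac12(2\mu-\alpha-\alpha')\|y-x^*\|^2.$$

Hence $\alpha+\alpha'\le0$. ■

*Proof of Lemma 1:* Statement 1 follows from (7), (A1), and (17).

Define $\sigma(x):=r^2-(r-d(x))_+^2$ and $\rho(c):=\min\{d(c),r\}^2$. We claim that

$$\rho(c)-\|x-c\|^2\le\sigma(x)\quad\text{for all }x,c\in\mathbb R^n,\quad\text{with equality if }c\in C(x). \tag{18}$$

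Put $t=\|x-c\|$. The left side is at most $\min\{d(x)+t,r\}^2-t^2$. As a function of $t\ge0$, this expression is nondecreasing up to $t=(r-d(x))_+$ and decreasing afterward, and its maximum is $\sigma(x)$. If $c\in C(x)$, equality follows from (17) when $x\in\mathcal X$, and from statement 1 otherwise.

For $c\in C(x)$ and $c'\in C(x')$, (18) yields

$$\rho(c')-\|x-c'\|^2\le\rho(c)-\|x-c\|^2,\qquad \rho(c)-\|x'-c\|^2\le\rho(c')-\|x'-c'\|^2.$$

Adding and expanding gives statement 2.

For $w\in\mathcal X$, (18) yields

$$\rho(c)-\|w-c\|^2\le\sigma(w)=0\le\sigma(x)=\rho(c)-\|x-c\|^2.$$

Thus $\|x-c\|^2\le\|w-c\|^2$, which is statement 3 after expansion.

Finally, let $y=Q_\lambda(z)$. In the three cases of (8), take respectively

$$c=p+\frac{z-p}{\lambda},\qquad c=p+\frac{r(z-p)}{d(z)},\qquad c=z.$$

In the second case, $y$ lies strictly between $p$ and $z$, so its nearest point is $p$. In each case, $c\in C(y)$ and $z=(1-\lambda)y+\lambda c$. If also $z'=(1-\lambda)y'+\lambda c'$ with $c'\in C(y')$, then statement 2 gives

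$$(z-z')^\top(y-y')\ge(1-\lambda)\|y-y'\|^2.$$

This proves both that $z$ determines $y$ and the Lipschitz bound. Lastly, $\|z-y\|=\lambda\|c-y\|\le\lambda r$. ■

*Proof of Lemma 2:* For $x\in\mathcal X$, (9) says that $-F(x)=au$ with $u\in N_{\mathcal X}(x)$ and $\|u\|\le r$. This is statement 1.

By Lemma 1, $x=Q_{\gamma a}(x-\gamma F(x))$ if and only if $x-\gamma F(x)=(1-\gamma a)x+\gamma ac$ for some $c\in C(x)$. This is statement 2.

Take $\gamma=\mu/\ell^2$. Then $\gamma a<1$ and $\mathrm{Id}-\gamma F$ is $(\omega/\ell)$-Lipschitz, so

$$\|Q_{\gamma a}(x-\gamma F(x))\|\le(\omega/\ell)\|x\|+\gamma\|F(0)\|+r.$$

Since $\omega<\ell$, this continuous mapping sends a sufficiently large closed ball into itself. Brouwer's theorem gives statement 3. ■

*Proof of Lemma 3:* The hypotheses imply $(L-a)^2<\varphi^2<L^2$, so $0<\kappa<a$. We verify the identity

$$\begin{aligned}(a^2-\kappa^2)\big(\|f\|^2-\kappa L\|q\|^2+\kappa\varphi\|p\|^2\big)={}&\|af-\kappa Lq+\kappa\varphi p\|^2\\&+\kappa^2\big(L^2\|w\|^2-\|e\|^2\big)\\&+2a\kappa L\big(e^\top w-m\|w\|^2\big).\end{aligned} \tag{19}$$

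Substitute $e=f-ap$ and $w=q-p$, and use $\kappa=L-\varphi$ and $2am=a^2+\kappa(L+\varphi)$. The coefficients on the right side are as follows.

| Term | Coefficient |
|---|---|
| $f^\top f$ | $a^2-\kappa^2$ |
| $f^\top q$ | $-2a\kappa L+2a\kappa L=0$ |
| $f^\top p$ | $2a\kappa(\varphi+\kappa-L)=0$ |
| $p^\top q$ | $-2\kappa L\,(\kappa\varphi+\kappa L+a^2-2am)=0$ |
| $q^\top q$ | $\kappa L(2\kappa L-2am)=-\kappa L(a^2-\kappa^2)$ |
| $p^\top p$ | $\kappa^2(\varphi^2+L^2-a^2)+\kappa L(2a^2-2am)=\kappa\varphi(a^2-\kappa^2)$ |

They agree with those on the left. The right side of (19) is nonnegative and $a^2>\kappa^2$, so (10) follows. ■

*Proof of Theorem 1:* We first prove the implication

$$0\le\beta<\hat\alpha\ \text{ and }\ \varepsilon\le\psi(\hat\alpha)-\psi(\beta)\quad\Longrightarrow\quad\mathcal S_{\mu-\beta}\subseteq\mathcal X. \tag{20}$$

Put $a_0:=\mu-\hat\alpha=\|\hat u\|/r$, $a_1:=\mu-\beta$, and $a:=a_1-a_0=\hat\alpha-\beta>0$. Suppose that $\bar x\in\mathcal S_{a_1}\setminus\mathcal X$, and write $F(\bar x)=a_1(\bar x-c)$ with $c\in C(\bar x)$. By Lemma 1,

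$$t:=\|\bar x-c\|=(r-d(\bar x))_+<r,\qquad \|\hat x-c\|\ge r.$$

If $\hat u\neq0$, let $c_0:=\hat x+r\hat u/\|\hat u\|$. Then $\|\hat x-c_0\|=r$. Moreover, $d(c_0)=r$ by (17), so $\|\bar x-c_0\|\ge t$ because $d$ is $1$-Lipschitz. If $\hat u=0$, let $c_0:=c$; this point then carries zero weight below. In both cases, $\hat u=a_0(c_0-\hat x)$.

Set $s:=a_0/a$, $\tilde c:=(1+s)c-sc_0$, and $D:=s(1+s)\|c-c_0\|^2\ge0$. For every $x$,

$$\|x-\tilde c\|^2=(1+s)\|x-c\|^2-s\|x-c_0\|^2+D.$$

Consequently, $q:=\hat x-\tilde c$ and $p:=\bar x-\tilde c$ satisfy

$$\|q\|^2\ge r^2+D,\qquad \|p\|^2\le t^2+D.$$

By (A3), the mapping $\tilde F(x):=F(x)-a_0(x-c_0)$ is $\hat\alpha$-strongly monotone and $\psi(\hat\alpha)$-Lipschitz. It satisfies

$$\tilde F(\hat x)=F(\hat x)+\hat u,\qquad \tilde F(\bar x)=a_1(\bar x-c)-a_0(\bar x-c_0)=ap.$$

Lemma 3 therefore applies with $f=\tilde F(\hat x)$, $m=\hat\alpha$, and $L=\psi(\hat\alpha)$, since $e=\tilde F(\hat x)-\tilde F(\bar x)$ and $w=\hat x-\bar x$. Here $\varphi=\psi(\beta)>0$ and $\kappa=\psi(\hat\alpha)-\psi(\beta)$. We obtain

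$$r^2\varepsilon^2\ge\kappa\big(L(r^2+D)-\varphi(t^2+D)\big)=\kappa^2r^2+\kappa^2D+\kappa\varphi(r^2-t^2)>\kappa^2r^2.$$

This contradicts $\varepsilon\le\kappa$ and proves (20).

Taking $\beta=0$ gives $\mathcal S_\mu\subseteq\mathcal X$. If $\varepsilon=0$, then $\hat x$ itself is a vLGNE with margin $\hat\alpha=\alpha_*$. If $\varepsilon>0$, then $0\le\alpha_*<\hat\alpha$ and $\psi(\alpha_*)=\psi(\hat\alpha)-\varepsilon$. So (20) applies with $\beta=\alpha_*$, and Lemma 2 provides a vLGNE with margin at least $\alpha_*$. The remaining assertions follow from (12) and Proposition 1. ■

*Proof of Corollary 1:* Apply Theorem 1 with $\hat u=0$, and note that $\ell-\omega=\mu^2/(\ell+\omega)>\mu^2/(2\ell)$. ■

*Proof of Proposition 2:* In Example 1, take $n=2$, $R=r$, any $\hat x\in\mathcal X$, and

$$\hat u=-(\mu-\hat\alpha)\hat x,\qquad b=\Big(1-\frac{\varepsilon}{\psi(\hat\alpha)}\Big)(\hat\alpha\hat x+\omega J\hat x).$$

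Then $\|\hat u\|=(\mu-\hat\alpha)r$, $\|F(\hat x)+\hat u\|=\varepsilon r$, and $\|b\|=r(\psi(\hat\alpha)-\varepsilon)$.

A vLGNE $x$ satisfies $F(x)=ax$ for some real $a$. Thus $b=(\mu-a)x+\omega Jx$, and taking norms gives $\psi(\mu-a)=\psi(\hat\alpha)-\varepsilon$. If (11) fails, the right side is less than $\omega$, which is impossible. If (11) holds, then $|\mu-a|=\alpha_*$, and the margin of $x$ is $\mu-|a|\le\mu-a\le\alpha_*$. ■

*Proof of Proposition 3:* Suppose that $\bar x\in\mathcal S_\mu\setminus\mathcal X$. Take $p\in\mathrm{proj}_{\mathcal X}(\bar x)$ and $\nu=(\bar x-p)/d(\bar x)$. By (7) and (9), $F(\bar x)=-\mu(r-d(\bar x))_+\,\nu$. Strong monotonicity gives

$$-F(p)^\top\nu\ge\mu\,d(\bar x)+\mu(r-d(\bar x))_+\ge\mu r.$$

This is impossible, since $p$ is a boundary point. By Lemma 2, a vLGNE therefore exists. Its margin is positive by hypothesis if it lies on the boundary, and equals $\mu$ otherwise. ■

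*Proof of Theorem 2:* By (A3), $G:=F-\mu\,\mathrm{Id}$ is monotone and $\omega$-Lipschitz. We have $z^k=(1-\gamma\mu)(x^k-\eta G(x^k))$. By Lemma 1, there is $c^k\in C(y^k)$ with

$$x^k-\eta G(x^k)=y^k+\eta\mu c^k.$$

Hence $x^{k+1}=x^k-\eta v^k$, where $v^k:=G(y^k)+\mu c^k$. Also, $\|x^{k+1}-y^k\|\le\eta\omega\|x^k-y^k\|$. For any $x'$, expanding both squared distances around $y^k$ gives

$$\begin{aligned}\|x^{k+1}-x'\|^2&=\|x^k-x'\|^2-\|x^k-y^k\|^2+\|x^{k+1}-y^k\|^2-2\eta\,(v^k)^\top(y^k-x')\\&\le\|x^k-x'\|^2-(1-\eta^2\omega^2)\|x^k-y^k\|^2-2\eta\,(v^k)^\top(y^k-x').\end{aligned} \tag{21}$$

*Statement 1.* Let $x'\in\mathcal S_\mu$, which exists by Lemma 2. Then $G(x')+\mu c'=0$ for some $c'\in C(x')$. Monotonicity of $G$ and $C$ gives $(v^k)^\top(y^k-x')\ge0$. By (21), $\|x^k-x'\|$ is nonincreasing and $x^k-y^k\to0$.

Let $\bar x$ be a cluster point of the bounded sequence $(x^k)$. By continuity, it is a fixed point of $Q_{\gamma\mu}\circ(\mathrm{Id}-\gamma F)$, so $\bar x\in\mathcal S_\mu$. Taking $x'=\bar x$ shows that the whole sequence converges to $\bar x$.

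*Statement 2.* Theorem 1 gives $\bar x\in\mathcal X$. By Lemma 2 and Proposition 1, $\bar x$ is a vLGNE and a GNE.

Since $y^k\in[p^k,z^k]$, (A1) gives $\|p^k-y^k\|=d(y^k)$. Thus, for any $x'\in\mathcal S_\mu\cap\mathcal X$,

$$\|p^k-x'\|\le2\|y^k-x'\|\le2\|x^k-x'-\eta(G(x^k)-G(x'))\|\le2\sqrt2\,\|x^k-x'\|. \tag{22}$$

The second inequality uses the Lipschitz bound for $Q_{\gamma\mu}$. The third uses the monotonicity of $G$ and $\eta\omega<1$. In particular, $p^k\to\bar x$.

*Statement 3.* Put $\tau:=1-\alpha/\mu\in[0,1)$. Let $c^*:=x^*-rF(x^*)/\|F(x^*)\|$ if $F(x^*)\ne0$, and $c^*:=x^*$ otherwise. Then $c^*\in C(x^*)$ and $G(x^*)=-\mu(\tau c^*+(1-\tau)x^*)$. It follows that

$$v^k=\big(G(y^k)-G(x^*)\big)+\mu\tau(c^k-c^*)+\alpha(c^k-x^*).$$

Monotonicity of $G$ and statements 2 and 3 of Lemma 1 give $(v^k)^\top(y^k-x^*)\ge\frac\alpha2\|y^k-x^*\|^2$. With $A:=1-\eta^2\omega^2$ and $B:=\eta\alpha$, (21) and the Cauchy–Schwarz inequality yield

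$$\|x^k-x^*\|^2-\|x^{k+1}-x^*\|^2\ge A\|x^k-y^k\|^2+B\|y^k-x^*\|^2\ge\frac{\|x^k-x^*\|^2}{A^{-1}+B^{-1}}.$$

Together with (22), this proves (15). For $\gamma=1/(\mu+2\omega)$, we have $A=3/4$ and $B=\alpha/(2\omega)$. ■

*Proof of Theorem 3:* For a firmly nonexpansive $H:\mathbb R^n\to\mathbb R^n$, the mapping

$$F(x)=\mu x+(\ell-\mu)\,r\,H(x/r) \tag{23}$$

is $\mu$-strongly monotone and $\ell$-Lipschitz. It is the pseudogradient of the game with $n$ scalar agents and costs $f_i(x)=\int_0^{x_i}F_i(s,x_{-i})\,ds$.

*A reference game.* Define $H_0(x)=0$ for $\|x\|\le1/2$ and $H_0(x)=(12x+9Jx)/50$ for $\|x\|=1$. This partial mapping is firmly nonexpansive. For two points on the sphere, the required inequality is $12/50\ge9/100$. For $\|x\|=1$ and $\|y\|\le1/2$, we have $\|H_0(x)\|=3/10$ and

$$H_0(x)^\top(x-y)\ge\frac{12}{50}-\frac3{20}=\frac9{100}=\|H_0(x)\|^2.$$

Extend $H_0$ to $\mathbb R^n$ by (A4). Comparing $x$ with the point $H_0(x)/(2\|H_0(x)\|)$, when $H_0(x)\neq0$, shows that

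$$H_0(x)^\top x\ge\|H_0(x)\|^2+\tfrac12\|H_0(x)\|\qquad\text{for all }x\in\mathbb R^n. \tag{24}$$

*Hiding an equilibrium.* For a unit vector $v$, let

$$\mathcal D_v:=\{x: H_0(x)^\top v\le\tfrac12\|H_0(x)\|\}.$$

Then $v\notin\mathcal D_v$, because $12/50>3/20$. By (24), $H_0(x)^\top(x-v)\ge\|H_0(x)\|^2$ on $\mathcal D_v$. So the mapping equal to $H_0$ on $\mathcal D_v$ and to zero at $v$ is firmly nonexpansive. Extend it by (A4) to a mapping $H_v$.

Let $F_0$ and $F_v$ be given by (23). Since $F_v(rv)=\mu rv$, the point $rv$ is a vLGNE of $F_v$ with margin zero. On the other hand, if $x\in\mathcal X$ and $x/r\in\mathcal D_v$, then

$$\mathrm{dist}(-F_v(x),N_{\mathcal X}(x))=\tfrac9{50}(\ell-\mu)r>\tfrac16(\ell-\mu)r.$$

*Counting queries.* Run the algorithm on $F_0$. Let $E_v$ be the event that a query or the output lies outside $r\mathcal D_v$. If $E_v$ does not occur, the run on $F_v$ with the same random choices is identical, and its output fails. Hence $\Pr(E_v)\ge1/2$ for every $v$.

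The at most $K+1$ points of the run on $F_0$ do not depend on $v$. Averaging over a uniform $v$ and using (A5) gives $1/2\le(K+1)e^{-n/8}$. ■

*Proof of Theorem 4:* Let $e_1,\dots,e_n$ be the standard basis. Define the matrix $T$ by $(Tx)_j=(x_{j+1}-x_{j-1})/2$, with $x_0=x_{n+1}=0$. It is skew-symmetric, has norm at most one, and is invertible for even $n$. Put

$$\zeta:=\frac{\psi(\alpha)-\alpha}{\omega}=e^{-\operatorname{arsinh}(\alpha/\omega)}\in[e^{-\alpha/\omega},1),\qquad g:=(\zeta,\zeta^2,\dots,\zeta^n).$$

Since $\omega\zeta^2+2\alpha\zeta=\omega$, we have $(\alpha I+\omega T)g=\frac\omega2(e_1-\zeta^{n+1}e_n)$. Hence $h:=\frac\omega2(\alpha I+\omega T)^{-1}e_1$ satisfies

$$\|h-g\|\le\omega\zeta^{n+1}/(2\alpha). \tag{25}$$

Set $b:=\omega re_1/(2\|h\|)$ and $F(x):=\mu x+\omega Tx-b$. As in Example 1, $F$ is the pseudogradient of a quadratic game, and it satisfies Assumption 1. The point $x^+:=rh/\|h\|$ has $F(x^+)=(\mu-\alpha)x^+$, so it is a vLGNE with margin $\alpha$.

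Any vLGNE $x$ solves $(sI+\omega T)x=b$ for some real $s$, and therefore

$$r^2=b^\top(s^2I+\omega^2T^\top T)^{-1}b.$$

The right side is strictly decreasing in $|s|$, so $s=\pm\alpha$. With $E=\mathrm{diag}(1,-1,1,\dots)$, we have $ET=-TE$ and $Eb=b$. Thus the solution for $s=-\alpha$ is $-Ex^+$, whose coordinates have the same absolute values as those of $x^+$.

By induction, every linear-span sequence has $w^K\in\mathrm{span}\{e_1,\dots,e_K\}$. Its distance from either vLGNE is at least $(\sum_{j>K}(x_j^+)^2)^{1/2}$. By (25), this quantity tends to $r\zeta^K$ as $n\to\infty$. For large even $n$, it is therefore at least $\frac r2e^{-K\alpha/\omega}$. ■
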